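# Implementing sparse vector with limited independence

Claude

*Autonomous unpublished manuscript*

## A sharp threshold, and the price of the clamp

**Abstract**

Ilvento's discrete sparse vector mechanism clamps the noisy threshold to within $w$ of each query, so that it can be implemented exactly. Its privacy proof needs independent noise for every query. We ask how far that requirement can be relaxed. We keep the mechanism, its even budget split and its threshold noise, and let the query noise be an arbitrary $t$-wise independent sequence with the correct marginals.

Fix the budget $\varepsilon\le1$, the sensitivity, and the number $c$ of positive answers. When the clamp is wide (it equals the bound on query values and rarely forces a positive answer), the worst-case pure privacy loss stays bounded in the stream length $k$ if and only if $t\ge 7c+2$. At $t=7c$ and $t=7c+1$ it is $\ln\ln k\pm O(1)$. For a general clamp and queries in $[-R,R]$, the independence needed to guarantee loss $2\varepsilon$ is $\Theta(\min\{k,\,1+R/w+kp_w\})$, where $p_w$ is the probability that one noise value reaches $w$. In particular, on unbounded streams constant independence suffices without the clamp, while no constant suffices with any finite clamp.

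## 1 Introduction

The sparse vector technique [4, 12] answers a long stream of threshold queries and pays only for the positive answers. Ilvento [8] gave a discrete version that can be implemented exactly. She also warned that a timing leak in any single step is amplified by repetition, and raised the question of whether exact implementation is required.

One natural relaxation is to sample a hash function once and use the hash of $i$ as the noise for query $i$. Then nothing is sampled after the data is touched. However, the noise is only $t$-wise independent, and the randomness alignment proof fails: changing one noise value while freezing the others can leave the support of the distribution.

In this work we determine how much independence the mechanism of [8] needs. Throughout, $c$, $\varepsilon\le1$ and the sensitivity are fixed, and privacy loss is the worst case over $t$-wise independent query noise. Our contributions are:

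1. **A sharp threshold.** For a wide clamp (Definition 2.2), which includes having no clamp, the loss on $k$ queries is as follows (Theorems 3.3 and 4.3). For a single positive answer, 9-wise independence gives bounded loss and 8-wise independence does not.

   | Independence | Privacy loss as $k\to\infty$ |
   |---|---|
   | $t\le 4c$ | $\Omega(\log k)$, and infinite with no clamp |
   | $4c<t<7c$ | $\Theta(\log k)$ |
   | $t\in\{7c,\,7c+1\}$ | $\ln\ln k\pm O(1)$ |
   | $t\ge 7c+2$ | $O(1)$ |

2. **The rate of convergence.** With no clamp, on unbounded streams, the loss is $\varepsilon+e^{-\Theta(t)}$ as $t\to\infty$ (Theorems 3.5 and 4.4).

3. **The price of the clamp.** Under independent noise the privacy guarantee of [8] holds for every width $w$. Under limited independence it does not, and we find the required independence up to a constant factor for every stream length, width and query range (Theorem 5.2).

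Work on saving randomness in differential privacy [3, 6, 7, 10] designs new mechanisms for numerical queries, and Balcer and Vadhan [1] use limited independence to represent noisy histograms compactly. We know of no earlier analysis of sparse vector under limited independence. The closest techniques come from hashing and are reviewed in Section 2.

## 2 Preliminaries

### Discrete sparse vector

We measure all values in units of the granularity, so query values are integers and the sensitivity $\Delta$ is a positive integer. We use natural logarithms; the base-2 parameter of [8] is $\eta=\varepsilon/\ln2$. Put
$$\lambda=\frac{\varepsilon}{4c\Delta}\le\frac14,\qquad B=e^{-\lambda}.$$
Query noise has mass function $f(y)=\frac{1-B}{1+B}B^{|y|}$, and threshold noise has mass function $\pi(y)\propto B^{2c|y|}$. This is the even budget split of Algorithm 2 of [8].

**Mechanism 1** (Discrete sparse vector [8])**.** Draw $\rho\sim\pi$. On the $i$th query value $x_i\in[-R,R]$, output $\top$ if $\nu_i\ge\tau_i(\rho)$ and $\perp$ otherwise, where $\nu_i\sim f$ and
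$$\tau_i(z)=\max\{-w,\min\{w,\,z-x_i\}\}.$$
Stop after $c$ outputs of $\top$. The *gap variant* also releases a fixed function of $\nu_i-\tau_i(\rho)$ with each $\top$.

Here $w$ and $R$ are positive integers. We also allow $w=R=\infty$, which is the unclamped mechanism. We say that query $i$ *fires* if $\nu_i\ge\tau_i(\rho)$.

Write $S(y)=\Pr[\nu\ge y]$, $F(y)=1-S(y)$ and $p_w=S(w)$, with $p_\infty=0$. Then $S(y)=B^y/(1+B)$ for $y\ge0$, and $F(y)=S(1-y)$. It follows that for every integer $y$ and every $\Gamma\subseteq\mathbb Z$,
$$\Pr[\nu+1\in\Gamma]\le e^\lambda\Pr[\nu\in\Gamma],\qquad \frac{S(y-1)}{F(y-1)}\ge e^\lambda\,\frac{S(y)}{F(y)},\tag{1}$$
$$S(y)\le B^y,\qquad F(y)\le B^{-y},\qquad \Pr[\rho\ge y]\le B^{2cy}.\tag{2}$$

With independent noise, both variants are $\varepsilon$-differentially private [8, Theorem 3.3 and Section 5]. The alignment raises $\rho$ by $\Delta$, which raises each $\tau_i$ by between $0$ and $2\Delta$ on the adjacent database. It then raises the noise of each $\top$ answer to match.

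### Limited independence

The noise is *$t$-wise independent* if any $t$ or fewer of the $\nu_i$ are independent with law $f$. We always take $\rho$ independent of the whole sequence.

**Definition 2.1.** The *privacy loss* $\mathcal E(t,k,w,R)$ is the supremum of $\ln(\Pr_x[\omega]/\Pr_{x'}[\omega])$. It is taken over $t$-wise independent noise, streams $x,x'$ of a common length at most $k$ with values in $[-R,R]$ and $\|x-x'\|_\infty\le\Delta$, and outputs $\omega$ with $\Pr_x[\omega]>0$.

This covers adaptive queries, since the output determines the queries of a deterministic analyst. We prove upper bounds for the gap variant and lower bounds without gaps, so all the bounds on $\mathcal E$ hold for both.

**Definition 2.2.** The clamp is *wide* if $R=w$ and $kp_w\le1/4$.

Every query fires with probability at least $p_w$, so with independent noise a bound on $kp_w$ is already needed for accuracy.

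Implicit constants may depend on $c,\varepsilon,\Delta$, but not on $t,k,w,R$. A *density* is always relative to independent noise.

Even et al. [5] show that $t$-wise independence preserves the probability of a product event up to additive error $2^{-\Omega(t)}$. Pure privacy needs relative error, including on outputs of probability far below $1/k$. Relative error is known for min-wise hashing, where all competitors are identically distributed. Indyk [9] proved an upper bound, Pătraşcu and Thorup [13] matched it, and Knudsen and Stöckel [11] studied small $t$.

We borrow Indyk's division into an inclusion–exclusion range and a moment range. Our two lemmas on bits, Lemmas 3.1 and 4.1, are versions of known results [2, 14], and we prove them for completeness. The new work lies in handling unequal query values and the clamp, and in separating two *adjacent* inputs.

## 3 Privacy with Limited Independence

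Assume $t>c$ and put $m=t-c$. Fix a stream $x$ and an output $\omega$. Let $I$ and $J$ be the indices answered $\top$ and $\perp$. For $i\in I$, let $\Gamma_i$ be the set of gaps consistent with $\omega$, and define
$$W(z)=\pi(z)\prod_{i\in I}\Pr[\nu_i-\tau_i(z)\in\Gamma_i].$$
By (1) and $|I|\le c$,
$$W(z-1)\le e^{3c\lambda}W(z)\ \text{ for all }z,\qquad W(z-1)\le e^{-c\lambda}W(z)\ \text{ for }z\le0.\tag{3}$$

For $j\in J$, let $p_j(z)=S(\tau_j(z))$ be the firing probability at threshold $z$, and let $o_j(z)=p_j(z)/(1-p_j(z))$ be the odds. Under independent noise, no query of $J$ fires with probability $G(z)=\prod_{j\in J}(1-p_j(z))$. Let $G^+(z)$ and $G^-(z)$ be the supremum and infimum of this probability over $m$-wise independent noise. All three functions are nondecreasing. Set
$$P=\sum_zW(z)G(z),\qquad P^\pm=\sum_zW(z)G^\pm(z).$$

Conditioned on $(\nu_i)_{i\in I}$, the remaining noise is $m$-wise independent. Hence $P^-\le\Pr_x[\omega]\le P^+$. Since $P$ is the probability of $\omega$ under independent noise,
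$$\mathcal E\le\varepsilon+\sup_{x,\omega}\ln\frac{P^+}{P}+\sup_{x,\omega}\ln\frac{P}{P^-}.\tag{4}$$

**Where $7c+2$ comes from.** Informally, lower the threshold until $\mu$ queries of $J$ are expected to fire. This can multiply $W$ by $\mu^{3c}$. Independent noise compensates with a factor $e^{-\mu}$, but $m$-wise independent noise guarantees only $\mu^{-\lfloor m/2\rfloor}$. So we need $\lfloor(t-c)/2\rfloor>3c$.

### Proof of Privacy

The first lemma is Selberg's sieve bound.

**Lemma 3.1.** *Let $b_j$ be $2d$-wise independent bits with means $p_j\in(0,1)$ and odds $o_j$. The probability that all are zero is at most $1/\Sigma$, where $\Sigma=\sum_{|A|\le d}\prod_{j\in A}o_j$.*

*Proof.* The variable $\chi_j=(p_j-b_j)/(1-p_j)$ has mean $0$ and second moment $o_j$, and it equals $o_j$ when $b_j=0$. So $\Phi=\sum_{|A|\le d}\prod_{j\in A}\chi_j$ has $\mathbb E\Phi^2=\Sigma$, and $\Phi=\Sigma$ when all bits are zero. Apply Markov's inequality to $\Phi^2$. □

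**Lemma 3.2.** *Suppose the clamp is wide and $m\ge3c+1$. Then $P/P^-=O(1)$ and $P^+/P=O(k^{3c+1})$. The second bound improves to $O(\log 2k)$ if $m\ge6c$, and to $O(1)$ if $m\ge6c+2$.*

*Proof.* Put $r=3c$. If $|J|\le r$ then $G^+=G^-$, so assume otherwise. Relabel $J$ as $1,2,\dots$ in order of decreasing query value.

**Part 1: high thresholds.** Let $K(z)=\prod_{j\le r}(1-p_j(z))$. Let $z_0$ be the least $z\ge0$ with $\sum_{j>r}p_j(z)\le1/2$, which exists because $kp_w\le1/4$. For $z\ge z_0$, condition on the first $r$ queries not firing and apply a union bound to the others. This gives
$$K(z)/2\le G^-(z)\le G^+(z)\le K(z).$$
Put $T=\sum_{z\ge z_0}W(z)K(z)$. Then $P\ge P^-\ge T/2$, and the terms $z\ge z_0$ contribute at most $T$ to $P^+$.

**Part 2: negative thresholds.** By (3) and monotonicity, the terms $z<0$ contribute $O(W(0)G^+(0))$ to $P^+$. It therefore suffices to bound the terms $0\le z<z_0$, and we may assume $z_0>0$.

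**Part 3: the remaining thresholds.** By (1) and the minimality of $z_0$,
$$\sum_{j>r}p_j(z_0)>e^{-\lambda}/2>3/8.$$
Discard the indices with $z_0-x_j>w$. They form a suffix and contribute at most $1/4$ to this sum. Writing $o_j=o_j(z_0)$, the retained indices satisfy $\sum_{j>r}o_j\ge1/8$. In particular, they include $1,\dots,r+1$.

Since $x_j\le w$, the clamp is inactive for every retained index when $0\le z\le z_0$. By (1),
$$o_j(z_0-\ell)\ge e^{\lambda\ell}o_j\qquad(0\le\ell\le z_0).$$

For $1\le g\le r+1$, let $\sigma_g$ be the sum of the retained $o_j$ with $j\equiv g\pmod{r+1}$. The odds are sorted, so $\sigma_g\ge\sigma_{r+1}\ge 1/(8(r+1))$. Also $\sigma_g\ge o_g$, and thus $\sigma_g=\Omega(1+o_g)$. For $d\in\{r,r+1\}$ we obtain
$$\sum_{|A|=d}\prod_{j\in A}o_j\ge\sigma_1\cdots\sigma_d=\Omega(1/K(z_0)).$$
If $m\ge2d$, then Lemma 3.1, (3) and $W(z_0)K(z_0)\le T$ give
$$W(z_0-\ell)\,G^+(z_0-\ell)=O\big(Te^{-(d-r)\lambda\ell}\big).\tag{5}$$

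We need one more bound. For $g\le r+1$ we have $o_g\ge1/(8k)$, so $o_g\ge(1+o_g)/(9k)$. The first $r+1$ noise values are independent, so $G^+(z)\le\prod_{g\le r+1}1/o_g(z)$. Hence
$$W(z_0-\ell)\,G^+(z_0-\ell)\le T(9k)^{r+1}e^{-\lambda\ell}.\tag{6}$$

Summing (6) gives $P^+=O(Tk^{r+1})$. If $m\ge2r$, use (5) with $d=r$ for the first $O(\log 2k)$ values of $\ell$ and (6) for the rest, which gives $P^+=O(T\log2k)$. If $m\ge2r+2$, summing (5) with $d=r+1$ gives $P^+=O(T)$. This last case includes independent noise, so $P=O(T)$. Together with Part 1, this proves all the claims. □

Combining Lemma 3.2 with (4) gives our first theorem.

**Theorem 3.3.** *For a wide clamp and $k\ge3$, the loss $\mathcal E$ is $O(\log k)$ if $t>4c$, at most $\ln\ln k+O(1)$ if $t\ge7c$, and $O(1)$ if $t\ge7c+2$.*

### Recovering the original budget

We now allow any clamp. When $R=w=\infty$, read $R/w$ as $1$.

**Lemma 3.4.** *Let $u\ge\max\{64c(1+R/w),\,4kp_w\}$ be an integer and let $t\ge24u$. Then $P^+-P^-\le7e^{-u/16}P$.*

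*Proof.* The unclamped case follows by letting $R=w\to\infty$ with $x$ fixed, so assume $w$ is finite. If $\lambda w<1$ then $p_w>1/(2e)$, so $t\ge k$ and there is nothing to prove. Assume $\lambda w\ge1$.

Note that $m\ge23u$. Let $\mu(z)=\sum_{j\in J}p_j(z)$, and call $z$ *low* if $\mu(z)>3u$.

**Part 1: thresholds that are not low.** At most $6u$ indices have $p_j(z)>1/2$. Condition on none of them firing, an event whose probability is the same for all $m$-wise independent noise. The other noise values remain $17u$-wise independent.

The probability that none of the others fires lies between the inclusion–exclusion sums of orders $17u-1$ and $17u$. These sums are determined by the marginals, and they differ by at most $(3u)^{17u}/(17u)!\le2^{-17u}$. Under independent noise the probability is at least $4^{-3u}$. Therefore
$$G^+(z)-G^-(z)\le e^{-u}G(z).\tag{7}$$

**Part 2: low thresholds.** Suppose there is one. Let $z_1$ be the largest $z$ with $\mu(z)\ge u$. Since $\mu(R+w)\le u/4$, we have $z_1<R+w$. By (1), $\mu(z_1)<1.3u$, and every low $z$ satisfies $\lambda(z_1-z)\ge1/2$.

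We claim that there is a $z_*\in[z_1,R+w]$ such that every low $z$ satisfies
$$G^+(z)\le2e^{-u/16}\,G(z_*)\,e^{-4c\lambda\min\{z_*-z,\ R+w\}}.\tag{8}$$

(A) Suppose at least $u/4$ indices of $J$ have $x_j\ge z_1+w/2$. Take $z_*=R$. Each such index has $\tau_j(z_1)\le-w/2$ and $\tau_j(R)\ge0$. Using (7) at $z_1$,
$$G^+(z)\le G^+(z_1)\le2G(z_1)\le2e^{-\lambda wu/8}G(R).$$
This implies (8), because $4c(R+w)\le wu/16$ and $\lambda w\ge1$.

(B) Otherwise take $z_*=z_1$. Call $j$ *active* if $-w/2<z_1-x_j\le w$. The indices failing the first inequality contribute at most $u/4$ to $\mu(z_1)$, and so do those failing the second. The active indices therefore contribute at least $u/2$.

Put $v=\min\{z_1-z,\,w/2\}$, so that $\lambda v\ge1/2$. Moving from $z_1$ to $z$ multiplies the odds of each active index by at least $e^{\lambda v}$, and it decreases no odds.

Under independent noise at threshold $z_1$, the set of firing indices in $J$ equals $A$ with probability $G(z_1)\prod_{j\in A}o_j(z_1)$. By Chebyshev's inequality and $u\ge64$, with probability at least $1/2$ this set has at most $3u$ elements and at least $u/4$ active elements. Hence
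$$\sum_{|A|\le3u}\prod_{j\in A}o_j(z)\ge\frac{e^{\lambda vu/4}}{2G(z_1)}.$$
Lemma 3.1 gives $G^+(z)\le2e^{-\lambda vu/4}G(z_1)$. This implies (8), because
$$4c\min\{z_1-z,\,R+w\}\le8c(1+R/w)\,v\le vu/8.$$

**Part 3: summing.** On the way down from $z_*$, at most $R+w$ steps start at a positive integer. So (3) gives
$$W(z_*-\ell)\le W(z_*)\,e^{4c\lambda\min\{\ell,\,R+w\}-c\lambda\ell}.$$
By (8), the low thresholds contribute at most $2e^{-u/16}W(z_*)G(z_*)/(1-e^{-c\lambda})$ to $P^+$.

On the other hand, summing over $z\ge z_*$ and using (3) gives $P\ge W(z_*)G(z_*)/(1-e^{-3c\lambda})$. The low thresholds thus contribute at most $6e^{-u/16}P$. Adding (7) for the other thresholds completes the proof. □

Since $7e^{-u/16}<1/2$, inequality (4) now yields the following.

**Theorem 3.5.** *Under the hypotheses of Lemma 3.4, $\mathcal E(t,k,w,R)\le\varepsilon+21e^{-u/16}$.*

**Caveat:** At $t=7c+2$ the loss is bounded, but our bound is much larger than $\varepsilon$. For a wide clamp, Theorem 3.5 gives loss $\varepsilon+\theta$ with $t=O(c+\log(1/\theta))$. The constant there is absolute, and we have not optimized it.

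## 4 Lower Bounds for a Wide Clamp

We will make a long run of $\perp$ answers unusually likely, but only when the noise of the $\top$ answers is *exactly* large enough. Lowering those queries by one then removes the effect.

We first need bits that are often all zero. The proof is in the Appendix.

**Lemma 4.1.** *For each $d\ge1$ there are $a>0$ and $\mu_*\ge1$ with the following property. If $q\le1/2$ and $\mu=nq\ge\mu_*$, then there are $n$ bits of mean $q$ that are $(2d+1)$-wise independent and are all zero with probability at least $a\mu^{-d}$.*

The next lemma attaches several such laws to different values of $c$ further noise variables, and gains $c$ degrees of independence. Let $J$ and $I$ be disjoint index sets with $|J|=n$ and $|I|=c$. Given a positive integer $L$, let $E_\ell$ be the event that $\nu_i=L+\ell$ for all $i\in I$.

**Lemma 4.2.** *Let $t>c$ and $p>0$, and let $\Lambda$ be a finite set of positive integers. For each $\ell\in\Lambda$, let $V_\ell\subseteq\mathbb Z$ satisfy $p\le\Pr[\nu\in V_\ell]\le1/2$. Let $h_\ell$ be a density that depends only on the bits $\mathbf 1[\nu_j\in V_\ell]$, $j\in J$, and makes them $(t-c)$-wise independent with unchanged means. Put $H=\sum_\ell\mathbf 1_{E_\ell}h_\ell$. If $c(n/p)^tB^L\le1$, there is $t$-wise independent noise whose density $h$ satisfies*
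$$H/2\le h\le(H+3)/2.$$

*Proof.* Expand $h_\ell-1$ in the orthonormal basis of products of the standardized bits. Only products of more than $t-c$ bits occur. Let $\phi_\ell$ be the part made of products of at most $t$ bits. A standardized bit is bounded by $p^{-1/2}$, so each such product and its coefficient are bounded by $p^{-t/2}$. Hence $|\phi_\ell|\le(n/p)^t$.

Let $\psi_\ell=\prod_{i\in I}\big(\mathbf 1[\nu_i=L+\ell]-f(L+\ell)\big)$, and define
$$h=1+\frac12\sum_\ell\Big[\mathbf 1_{E_\ell}(h_\ell-1-\phi_\ell)+\psi_\ell\phi_\ell\Big].$$
After expansion, every term in the brackets has mean-zero factors in more than $t$ distinct coordinates. Under independent noise, the conditional mean of $h$ given any $t$ coordinates is therefore $1$.

Finally, $|\psi_\ell-\mathbf 1_{E_\ell}|\le cf(L+\ell)$ and $\sum_\ell f(L+\ell)\le B^L$. So $h$ is within $1/2$ of $1+\frac12\sum_\ell\mathbf 1_{E_\ell}(h_\ell-1)$. The events $E_\ell$ are disjoint, so the stated bounds follow. In particular $h\ge0$. □

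**Theorem 4.3.** *For a wide clamp and all sufficiently large $k$:*

1. *$\mathcal E\ge\ln\ln k-O(1)$ if $t\le7c+1$.*
2. *$\mathcal E=\Omega(\log k)$ if $t\le7c-1$.*

*Moreover, $\mathcal E(t,k,\infty,\infty)=\infty$ if $t\le4c<k$.*

*Proof.* The last statement is proved in the Appendix. For the others, it suffices to take $t=c+2d+1$ with $d=3c$ and $d=3c-1$ respectively.

**The noise.** Put $n=\lfloor k^{1/(2t+2)}\rfloor$ and $L=\lceil\lambda^{-1}\ln(cn^{2t})\rceil$. A wide clamp has $\lambda w\ge\ln k$, so for large $k$,
$$\lambda(w-L-1)\ge\ln n.\tag{9}$$
For $z\ge0$, let $\mu_z=nS(z)$, and let $N_z$ be the event that $\nu_j<z$ for all $j\in J$. Let $\Lambda=\{\ell\ge1:\mu_\ell\ge\mu_*\}$. Then $|\Lambda|=\Theta(\log n)$, and $L+\ell<w$ for all $\ell\in\Lambda$ by (9).

Take $V_\ell=[\ell,\infty)$, let $h_\ell$ come from Lemma 4.1, and apply Lemma 4.2 with $p=1/n$.

**The streams.** The stream $x$ has $n$ queries of value $0$, indexed by $J$, followed by $c$ queries of value $-L$. In $x'$ the last $c$ values are $-L-1$. Let $\omega=\perp^n\top^c$ and $U=B^{cL}n^{-3c}$.

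**The probability on $x$.** The output is $\omega$ whenever $\rho=\ell$ and both $E_\ell$ and $N_\ell$ occur. Therefore
$$\Pr_x[\omega]\ge\frac12\sum_{\ell\in\Lambda}\pi(\ell)f(L+\ell)^c\,a\mu_\ell^{-d}=\Omega\Big(U\sum_{\ell\in\Lambda}\mu_\ell^{3c-d}\Big).$$
This is $\Omega(U\log n)$ when $d=3c$, and $\Omega(Un)$ when $d=3c-1$.

**The probability on $x'$.** We show that it is $O(U)$, which finishes the proof. For $0\le z<\ell$, the density $h_\ell$ is constant on $N_\ell\supseteq N_z$. So the probability of $N_z$ under $h_\ell$ is at most
$$\big(F(z)/F(\ell)\big)^n\le(1-f(z))^n\le e^{-(1-B)\mu_z}.\tag{10}$$
The same bound holds under independent noise. We now use $h\le(H+3)/2$ in three ranges of $\rho$.

(A) Let $\rho=z$ with $0\le z<w-L$. The output requires $N_z$, and it requires $\nu_i\ge L+z+1$ for all $i\in I$. The second requirement excludes $E_\ell$ for $\ell\le z$. By (10), the contribution of $z$ is at most
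$$2\pi(z)S(L+z+1)^ce^{-(1-B)\mu_z}=O\big(U\mu_z^{3c}e^{-(1-B)\mu_z}\big).$$
The $\mu_z$ form a geometric sequence, so these terms sum to $O(U)$.

(B) If $\rho<0$, the output requires $N_0$. By (10) this has probability $e^{-\Omega(n)}$, which is $O(U)$ because $U=n^{-O(1)}$.

(C) If $w$ is finite and $\rho\ge w-L$, the output requires $\nu_i\ge w$ for all $i\in I$. This excludes every $E_\ell$. By (2) and (9), the contribution is at most $\frac32B^{cw}B^{2c(w-L)}\le\frac32U$. □

Next we show that the exponential rate in Theorem 3.5 cannot be improved.

**Theorem 4.4.** *If $t>3c$ and $k\ge t+c$, then $\mathcal E(t,k,\infty,\infty)\ge\varepsilon+e^{-O(t)}$.*

*Proof.* Let $M$ be large. The stream $x$ has $t$ values $M$ followed by $c$ values $0$. The stream $x'$ has $t$ values $M+\Delta$ followed by $c$ values $-\Delta$. Under independent noise, the probabilities of $\omega=\perp^t\top^c$ are
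$$\sum_z\pi(z)S(z)^cF(z-M)^t\quad\text{and}\quad\sum_z\pi(z+\Delta)S(z+2\Delta)^cF(z-M)^t.$$
By (2), the first sum is $O(B^{3cM})$, uniformly in $t>3c$. For fixed $t$, the terms $z=M$ of both sums have order $B^{3cM}$, while the terms $z<0$ total at most $B^{tM}$. For $z\ge0$, corresponding terms have ratio exactly $e^\varepsilon$. So the ratio of the sums tends to $e^\varepsilon$ as $M\to\infty$.

Now use the density
$$1+\big(\mathbf 1[\nu_{t+1}=M]-\mathbf 1[\nu_{t+1}=-M]\big)\prod_{j\le t}\big(\mathbf 1[\nu_j=-1]-\mathbf 1[\nu_j=1]\big).$$
It is nonnegative, and it is $t$-wise independent because all $t+1$ factors have mean zero.

At a given threshold, the added term affects $\omega$ only if $\tau_1\in\{0,1\}$ and $\tau_{t+1}\le M$. On $x'$ this never happens. On $x$ it happens only at $\rho=M$, where the added term contributes
$$\pi(M)f(1)^tf(M)S(M)^{c-1}=\Omega\big(f(1)^tB^{3cM}\big).$$
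Letting $M\to\infty$ gives $\mathcal E\ge\varepsilon+\ln(1+\Omega(f(1)^t))$. □

## 5 The Price of the Clamp

The terms $kp_w$ and $R/w$ in Theorem 3.5 come from the two sides of the clamp. Both are necessary. Where the clamp is active, a $\perp$ answer imposes a condition on the noise that small changes of $\rho$ do not affect. An analyst can collect $t$ such conditions and so use up all the independence.

**Lemma 5.1.** *Let $w$ and $R$ be finite.*

1. *If $k\ge t\lceil1/p_w\rceil+2$, then $\mathcal E(t,k,w,R)=\infty$.*
2. *If $k\ge t+2$, then $\mathcal E(t,k,w,R)\ge2c\lambda(R-w)-t(\lambda w+1)-O(1)$.*

*Proof.* Both parts use $t$ blocks of queries, followed by two final queries with noise $(\nu',\nu'')$. The blocks are the same in $x$ and $x'$. The final values are $(0,0)$ in $x$ and $(1,0)$ in $x'$. The output $\omega$ is $\perp$ everywhere except for a final $\top$.

For block $i$ we will choose an event $C_i$, determined by its noise, whose probability $q_i$ under independent noise is at most $1/2$. Let $g_i=1$ on $C_i$ and $g_i=-q_i/(1-q_i)$ elsewhere. Let $\psi=\operatorname{sign}(\nu'-\nu'')$, except that $\psi=0$ at $(-1,0)$ and $(0,-1)$.

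These $t+1$ functions have mean zero, are bounded by $1$, and use disjoint coordinates. So $1+\psi g_1\cdots g_t$ is the density of $t$-wise independent noise.

On $x'$, the last two answers force $\nu'<\nu''$. They also exclude $(\nu',\nu'')=(-1,0)$, which would require both $\rho\ge1$ and $\rho\le0$. Hence $\psi=-1$, and
$$\Pr_{x'}[\omega\text{ and }C_1\cap\dots\cap C_t]=0.\tag{11}$$
On $x$, the last two answers are produced by $\rho=0$ and $(\nu',\nu'')=(-1,0)$, where the density is $1$.

**Part 1.** Each block has $\lceil1/p_w\rceil$ queries of value $0$. Let $C_i$ be the event that all its noise values are below $w$, so $q_i\le1/e$. A noise value of at least $w$ always fires, so $\omega$ implies every $C_i$. Thus $\Pr_{x'}[\omega]=0$ by (11), while $\Pr_x[\omega]>0$.

**Part 2.** Each block is one query of value $R$. Let $C_i$ be the event that its noise is below $-w$. If $\rho\le R-w$, then $\omega$ implies every $C_i$. By (11) and (2),
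$$\Pr_{x'}[\omega]\le B^{2c(R-w)},\qquad\text{while}\qquad\Pr_x[\omega]\ge\pi(0)f(-1)f(0)\,(B^{w+1}/2)^t.$$
Take logarithms and use $\lambda+\ln2\le1$. □

**Theorem 5.2.** *For finite $w$ and $R$, let $t^*$ be the least $t\ge1$ with $\mathcal E(t,k,w,R)\le2\varepsilon$. Then*
$$t^*=\Theta\big(\min\{k,\ 1+R/w+kp_w\}\big).$$

*Proof.* Taking $t=k$ gives independent noise, and Theorem 3.5 gives the other upper bound. Part 1 of Lemma 5.1 forces $kp_w=O(t^*)$. Part 2 forces either $t^*>k-2$ or $R/w=O(t^*)$. □

## 6 Implementation Details

The noise allowed by our upper bounds can be generated exactly. We describe the version without gaps.

In base-2 differential privacy $B$ is rational, say $B=a/b$. The probabilities $S(y)$ for $|y|\le w$ are then multiples of $1/Z$, where $Z=(a+b)b^w$. It suffices to produce $t$-wise independent uniform integers $U_i\in\{0,\dots,Z-1\}$ and answer $\top$ when $U_i<Z\,S(\tau_i(\rho))$.

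We use polynomial hashing [15]. For each prime power $p^e$ in the factorization of $Z$, take the smallest field of characteristic $p$ with at least $\max\{p^e,k\}$ elements. Sample a uniform polynomial of degree less than $t$ over it, evaluate it at the $i$th field element, and keep $e$ base-$p$ digits. Together these digits specify $U_i$. The threshold is sampled once, as in [8].

The polynomials occupy $O(t(w+\log k))$ bits. For a wide clamp with $w=O(\log k)$, Theorem 3.5 thus gives a purely $2\varepsilon$-private mechanism with an $O(\log k)$-bit secret. Each answer takes one hash evaluation and one comparison. The usual accuracy guarantee is unchanged, because its proof is a union bound over the marginals.

## 7 Discussion

**What the lower bounds cover.** The bad distributions are built for the purpose. They show that $t$-wise independence alone cannot justify an implementation below the stated thresholds. A particular hash family may do better than its independence suggests. The violations also occur on unlikely outputs, so they are statements about pure privacy.

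**Timing channels.** Sampling everything in advance removes the data-dependent running time of the sampler. Query evaluation and the final comparison still need their own protection.

**Other budget splits.** The constant $7$ reflects the even split in [8], through the exponent $3c$ in (3). We have analyzed only that split.

## 8 Summary

For a wide clamp, discrete sparse vector keeps a bounded pure privacy loss under $(7c+2)$-wise independent query noise, and $(7c+1)$-wise independence does not guarantee this. For other widths, the independence needed for loss $2\varepsilon$ grows linearly in both $R/w$ and $kp_w$, until it reaches the length of the stream. An implementation that hashes its noise must therefore treat the clamp width as a privacy parameter.

## A Additional Proofs

**Proof of Lemma 4.1.** Constants in this proof depend only on $d$. Choose the number of ones from a law on $\{0,\dots,n\}$, and place them uniformly. The bits are $(2d+1)$-wise independent with mean $q$ whenever this law has the same first $2d+1$ moments as $Y\sim\mathrm{Bin}(n,q)$.

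Let $\sigma^2=\mu(1-q)$, $X=(Y-\mu)/\sigma$ and $\xi=\mu/\sigma\in[\sqrt\mu,\sqrt{2\mu}]$. By linear programming duality, the largest possible mass at zero equals the minimum of $\mathbb EQ(X)$. The minimum is over polynomials $Q$ of degree at most $2d+1$ that are nonnegative on the support of $X$ and have $Q(-\xi)\ge1$.

Let $\|Q\|$ be the largest absolute value of a coefficient. For $\mu_*$ large enough, every polynomial of this degree satisfies $\mathbb E|Q(X)|=\Omega(\|Q\|)$. Otherwise there would be a sequence with $\mu\to\infty$, $\|Q\|=1$ and $\mathbb E|Q(X)|\to0$. Along a subsequence, $Q$ converges to a nonzero polynomial and $X$ converges in law to a standard normal. By Fatou's lemma the limit polynomial would vanish almost everywhere, a contradiction.

The value $Y=\lceil2\mu\rceil\le n$ gives a support point $\xi'\in[\xi,2\xi]$ of $X$. For feasible $Q$,
$$1\le Q(-\xi)+(\xi/\xi')^{2d+1}Q(\xi').$$
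The terms of degree $2d+1$ cancel on the right, so the right side is $O(\|Q\|\mu^d)$. Therefore $\mathbb EQ(X)=\mathbb E|Q(X)|=\Omega(\mu^{-d})$. □

**Proof of the last statement of Theorem 4.3.** Take $t=4c$, $n=3c+1$ and $\Lambda=\{1,\dots,M\}$. Put $V_\ell=\{\ell-M-1\}$, $q_\ell=f(\ell-M-1)$ and
$$h_\ell=1+q_\ell^{-1}\prod_{j\in J}\big(\mathbf 1[\nu_j\in V_\ell]-q_\ell\big).$$
A negative product contains a factor $-q_\ell$, so $h_\ell\ge0$. All $n$ factors have mean zero, so the bits are $3c$-wise independent. Apply Lemma 4.2 with $p=\min_\ell q_\ell$ and $L$ large enough.

The stream $x$ has $n$ values $M$ followed by $c$ values $-L$. In $x'$ the last $c$ values are $-L-1$. Let $\omega=\perp^n\top^c$ and $U=B^{cL+3cM}$.

On $x$, the output is $\omega$ when $\rho=\ell$, the event $E_\ell$ occurs, and $\nu_j\in V_\ell$ for every $j\in J$. Hence
$$\Pr_x[\omega]\ge\frac12\sum_{\ell=1}^M\pi(\ell)f(L+\ell)^c\,q_\ell^{3c}(1-q_\ell)^n=\Omega(MU).$$

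On $x'$, if the output is $\omega$ and $E_\ell$ occurs, then $\rho\le\ell-1$. So $\nu_j<\ell-M-1$ for every $j\in J$, which gives $h_\ell\le2$. Thus $h\le5/2$ wherever the output is $\omega$, and by (2),
$$\Pr_{x'}[\omega]\le\frac52\sum_zB^{2cz}B^{c(z+L)}\min\{1,\,B^{(3c+1)(M-z)}\}=O(U).$$
The loss is at least $\ln M-O(1)$, and $M$ is arbitrary. □
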